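# A sharp inertia bound for the steepest-descent Krasnosel'skii–Mann algorithm over the class of uniformly smooth Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a variational inequality with a Lipschitz, strongly accretive operator over the common fixed points of a pointwise convergent sequence of nonexpansive mappings whose limit has no further fixed points. The space is uniformly smooth, or reflexive and strictly convex with a uniformly Gâteaux differentiable norm. We prove that the steepest-descent Krasnosel'skii–Mann algorithm remains strongly convergent when finitely many inertial terms are added, provided that their nonnegative coefficients satisfy an explicit bound. The coefficients need not tend to zero, and nothing is assumed about the iterates. For constant coefficients, in both the usual inertial form and the heavy-ball form, the bound is necessary and sufficient for convergence in all uniformly smooth spaces. With one inertial term and weight $\alpha$ on the identity, it reads $\theta\le(1-\sqrt{1-\alpha})/(1+\sqrt{1-\alpha})$.

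*2020 Mathematics Subject Classification:* 47J25, 47H09, 47H06.

*Keywords:* Nonexpansive mapping, variational inequality, inertial method, uniformly smooth space.

## 1. Introduction

Let $X$ be a real Banach space and let $A,B_1,B_2,\dots$ be self-mappings of $X$. We work under the following hypotheses.

**(H1)** $X$ is uniformly smooth, or it is reflexive and strictly convex with a uniformly Gâteaux differentiable norm.

**(H2)** $A$ is $\eta$-strongly accretive and $L$-Lipschitz, where $\eta,L>0$.

**(H3)** Each $B_k$ is nonexpansive, $Bx=\lim_kB_kx$ exists for every $x$, and $C:=\bigcap_k\mathrm{Fix}(B_k)=\mathrm{Fix}(B)\ne\emptyset$.

With $j$ denoting the normalized duality mapping, the problem is to find

$$u_*\in C:\qquad\langle Au_*,j(u_*-u)\rangle\le0\quad\text{for all }u\in C.\tag{1.1}$$

In Hilbert spaces, problems of this type are solved by Yamada's hybrid steepest-descent method [23]. In Banach spaces, Suzuki [20] showed that Halpern's iteration for an averaged mapping needs only the conditions

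**(C1)** $\lambda_k\in(0,1)$ and $\lambda_k\to0$,

**(C2)** $\sum_k\lambda_k=\infty$.

Sequences of mappings were treated by Aoyama *et al.* [2], and Buong *et al.* [5] combined steepest descent with a Krasnosel'skii–Mann step. Continuing this work, Thuy [22] studied the algorithm

$$x^{k+1}=(I-\lambda_kA)\big(\alpha_kx^k+(1-\alpha_k)B_kx^k\big),\tag{1.2}$$

where

**(C3)** $\alpha_k\in[a,b]\subset(0,1)$.

**Theorem 1.1** ([22, Theorems 3.3 and 3.4]). *Assume* (H1), (H3) *and* (C1)–(C3). *Let $A$ be $\eta$-strongly accretive and $\gamma$-strictly pseudocontractive with $\eta+\gamma>1$, and suppose that*

$$\lim_{k\to\infty}\sup_{x\in D}\|B_{k+1}x-B_kx\|=0\quad\text{for every bounded }D\subset X.\tag{1.3}$$

*Then the sequence* (1.2) *converges strongly to the solution of* (1.1).

Following Polyak [15], such algorithms are often given inertia: $x^k$ is replaced by $x^k+\theta_k(x^k-x^{k-1})$. In Hilbert spaces $\theta_k$ may be a positive constant. Alvarez and Attouch [1] obtained weak convergence of the inertial proximal method for nondecreasing $\theta_k\le\theta<1/3$. See [4, 7, 13] for Krasnosel'skii–Mann versions, [8] for several inertial terms, and [18] for a strongly convergent method.

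The treatment of constant inertia in Hilbert spaces rests on the identity for the squared norm of an affine combination. The Banach space results known to us for schemes of this type, such as [6, 17], assume instead that $\theta_k\|x^k-x^{k-1}\|$ is summable or is $o(\lambda_k)$. Inertia is then a negligible error. This leaves the question of whether constant inertia is admissible in the setting of Theorem 1.1, and how large it may be.

We answer this question for the following algorithm. Fix $m\ge1$ and arbitrary $x^{1-m},\dots,x^1\in X$, write $d^k=x^k-x^{k-1}$, and put

$$\begin{cases}s^k=x^k+\sum_{i=1}^m\theta_{k,i}\,d^{k+1-i},\qquad w^k=x^k+\sum_{i=1}^m\nu_{k,i}\,d^{k+1-i},\\[2pt] z^k=\alpha_ks^k+(1-\alpha_k)B_kw^k,\\[2pt] x^{k+1}=z^k-\lambda_k(Az^k+e^k),\qquad k\ge1.\end{cases}\tag{1.4}$$

Here $e^k\to0$ is an optional error. The choice $\nu_{k,i}=\theta_{k,i}$ is the usual *inertial form*, and $\nu_{k,i}=0$ is the *heavy-ball form*. Our condition on the coefficients is

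**(C4)** $\theta_{k,i},\nu_{k,i}\ge0$, and there is $r\in(0,a)$ such that, for all $k$,

$$(1-r)\sum_{i=1}^m\theta_{k,i}r^{-i}\le1-\frac r{\alpha_k},\qquad(1-r)\sum_{i=1}^m\nu_{k,i}r^{-i}\le1.$$

Theorem 3.3 shows that (1.4) converges strongly to $u_*$ under (H1)–(H3) and (C1)–(C4). Since strictly pseudocontractive mappings are Lipschitz, the case of zero inertia contains Theorem 1.1. The proof uses neither (1.3) nor $\eta+\gamma>1$. For $m=1$, the coefficients may vary arbitrarily in $[0,\theta_*(a)]$, where

$$\theta_*(a)=\frac{1-\sqrt{1-a}}{1+\sqrt{1-a}}.\tag{1.5}$$

Theorem 3.6 gives the converse for constant nonnegative coefficients in the inertial and heavy-ball forms. If (C4) fails, the algorithm can diverge in a finite-dimensional $\ell_p$ space with $1<p<\infty$, even when $A=I$ and the $B_k$ are strict contractions. For example, with $m=1$ and $\alpha_k\equiv1/2$, the exact bound is $3-2\sqrt2\approx0.17$. Thus the Hilbert space range $\theta<1/3$ does not extend to all uniformly smooth spaces.

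Several ideas in the proofs have precedents.

- Rewriting a multistep scheme by means of convex combinations is a technique from the numerical analysis of differential equations [10]. An extrapolated auxiliary sequence is also standard for momentum methods.
- The backward argument in Lemma 3.2 is in the spirit of Ishikawa [11], and the comparison with an implicit path follows Shioji and Takahashi [19].
- Periodic orbits were used as counterexamples to the heavy-ball method in Euclidean optimization in [9, 12].

Section 2 collects the tools. Section 3 proves convergence first and sharpness afterwards.

## 2. Preliminaries

A mapping $A$ is $\eta$-strongly accretive if $\langle Ax-Ay,j(x-y)\rangle\ge\eta\|x-y\|^2$ for all $x,y$. For $x\ne0$, let $f_x=j(x)/\|x\|$ be the unique norm-one functional with $f_x(x)=\|x\|$. The norm is uniformly Gâteaux differentiable if, for each $h\in X$,

$$\frac{\|x+th\|-\|x\|}{t}\to f_x(h)\qquad(t\to0)$$

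uniformly over $\|x\|=1$. Both classes in (H1) have this property. In Lemmas 2.1–2.4 we assume (H1)–(H3).

The first two lemmas are standard facts about almost norming functionals.

**Lemma 2.1.** *For $h\in X$ and $\xi>0$ there is $\sigma\in(0,1)$ such that $|f(h)-f_x(h)|\le\xi$ whenever $x\ne0$, $\|f\|=1$ and $f(x)\ge(1-\sigma)\|x\|$.*

*Proof.* We may take $\|x\|=1$. Choose $t\in(0,1/\xi)$, independent of $x$, with $\|x\pm th\|\le1\pm tf_x(h)+t\xi/2$, and put $\sigma=t\xi/2$. Then

$$\pm tf(h)=f(x\pm th)-f(x)\le\pm tf_x(h)+t\xi.\qquad\square$$

**Lemma 2.2.** *Let $0<\sigma<1/2$, $\|f\|=1$ and $f(x-y)\ge(1-\sigma^2/2)\|x-y\|$. Then*

$$f(Ax-Ay)\ge(\eta-3L\sigma)\|x-y\|.$$

*Proof.* Assume $t=\|x-y\|>0$. The Bishop–Phelps–Bollobás theorem [3] gives a unit vector $v$ with $\|f-f_v\|\le\sigma$ and $\|v-(x-y)/t\|\le2\sigma$. Hence

$$f(Ax-Ay)\ge f_v\big(A(y+tv)-Ay\big)-3L\sigma t\ge(\eta-3L\sigma)t.\qquad\square$$

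The next lemma is due to Reich [16] in uniformly smooth spaces. For the second class in (H1), see [21] and [22, Proposition 3.1 and the proof of Theorem 3.4].

**Lemma 2.3.** *For $u\in X$, the solution of $y_t=tu+(1-t)By_t$ converges strongly, as $t\downarrow0$, to a point $Qu\in C$. It is the unique $q\in C$ satisfying $\langle u-q,j(p-q)\rangle\le0$ for all $p\in C$. The mapping $Q$ is nonexpansive.*

**Lemma 2.4.** *Problem* (1.1) *has a unique solution $u_*$, and $Q(u_*-Au_*)=u_*$.*

*Proof.* Let $x\ne y$ and $0<t<1/L$. The norming functional $f$ of $x-y-t(Ax-Ay)$ satisfies $f(x-y)\ge(1-2tL)\|x-y\|$. By Lemma 2.2, $I-tA$ is therefore $(1-t\eta/2)$-Lipschitz for small $t$. For such $t$, the mapping $Q(I-tA)$ has a unique fixed point. By Lemma 2.3, for every $t>0$ the fixed points of $Q(I-tA)$ are exactly the solutions of (1.1). $\square$

For the counterexamples we need two classical results.

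**Lemma 2.5.** (i) (McShane [14]) *A real Lipschitz function on a subset of a metric space extends to the whole space with the same Lipschitz constant.*

(ii) (Pringsheim) *If a power series has nonnegative coefficients and radius of convergence $R\in(0,\infty)$, then $R$ is a singular point of its sum.*

By (ii), a real rational function that is regular at $0$, has a pole, and has no positive pole has infinitely many negative Taylor coefficients.

## 3. Main results

We begin by expressing (1.4) through convex combinations. With $r$ as in (C4), define

$$p_i^k=x^k+\frac{r^i}{1-r}\,d^{k+1-i}\quad(1\le i\le m),\qquad v^k=p_1^k,$$

$$K_k=\operatorname{conv}\{x^k,p_1^k,\dots,p_m^k\},\qquad R_k(y)=\max_{x\in K_k}\|x-y\|.$$

Put also $g^k=Az^k+e^k$ and $\omega_k=(\alpha_k-r)/(1-r)$. By (C3), we have $\omega_k\ge a-r>0$ and $1-\omega_k\ge1-b>0$.

**Proposition 3.1.** *Assume* (C3) *and* (C4). *For each $k\ge1$, the points $s^k$ and $w^k$ belong to $K_k$, and there is $q^k\in K_k$ such that*

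$$v^{k+1}=\omega_kq^k+(1-\omega_k)B_kw^k-\frac{\lambda_k}{1-r}\,g^k.\tag{3.1}$$

*Moreover,*

$$x^{k+1}=(1-r)v^{k+1}+rx^k,\qquad K_{k+1}\subset(1-r)v^{k+1}+r\operatorname{conv}\big(K_k\cup\{v^{k+1}\}\big).\tag{3.2}$$

*Consequently, for $y\in X$ and $\kappa\ge0$,*

$$\|v^{k+1}-y\|\le R_k(y)-\kappa\quad\Longrightarrow\quad R_{k+1}(y)\le R_k(y)-(1-r)\kappa.\tag{3.3}$$

*Proof.* The set $K_k$ consists of the points $x^k+\sum_ic_id^{k+1-i}$ with $c_i\ge0$ and $(1-r)\sum_ic_ir^{-i}\le1$. By (C4), it contains $s^k$, $w^k$ and

$$q^k:=x^k+\frac{\alpha_k}{\alpha_k-r}\sum_{i=1}^m\theta_{k,i}\,d^{k+1-i}.$$

The definition of $v^{k+1}$ gives $(1-r)v^{k+1}=x^{k+1}-rx^k$, which is the first part of (3.2). Substituting (1.4) and using $\alpha_ks^k-rx^k=(\alpha_k-r)q^k$, we obtain (3.1).

The inclusion in (3.2) need only be checked on the points generating $K_{k+1}$. It holds for $x^{k+1}$ and $v^{k+1}$, and for $1\le i<m$ we have $p_{i+1}^{k+1}=(1-r)v^{k+1}+rp_i^k$. Finally, (3.3) follows from this inclusion. $\square$

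Write $P_k=R_k(u_*)$. The next lemma shows that, away from zero, either $P_k$ has recently dropped by a fixed factor or the steepest-descent step reduces it.

**Lemma 3.2.** *Assume* (H1)–(H3), (C1), (C3), (C4) *and $e^k\to0$. For every $\varepsilon>0$ there are $\delta>0$ and integers $k_0>\ell\ge1$ with the following property. If $k\ge k_0$, $P_{k+1}>\varepsilon$, and $P_i\le(1+\delta)P_{k+1}$ for $k-\ell\le i\le k$, then*

$$(1+\eta\lambda_k/2)\,P_{k+1}\le P_k.\tag{3.4}$$

*Proof.* After a translation, $u_*=0$. Then $B_k0=0$, so

$$\|B_kw^k\|\le P_k,\qquad\|z^k\|\le P_k,\qquad\|g^k\|\le\|A0\|+LP_k+\|e^k\|.$$

Suppose that the assertion fails for some $\varepsilon$. Then there are indices $k_n\ge2n$ at which (3.4) is false and

$$\pi_n:=P_{k_n+1}>\varepsilon,\qquad P_i\le(1+1/n)\pi_n\quad(k_n-n\le i\le k_n+1).\tag{3.5}$$

All limits below are taken as $n\to\infty$. For every fixed $l\ge0$, (C1) and (3.5) give

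$$\lambda_{k_n-l}\,\|g^{k_n-l}\|/\pi_n\to0.\tag{3.6}$$

*Step 1: one functional almost norms all the recent $v^k$.* By (3.2) and (3.5),

$$\pi_n\le(1-r)\|v^{k_n+1}\|+r(1+1/n)\pi_n.$$

Hence $\|v^{k_n+1}\|/\pi_n\to1$. For large $n$, let $f_n$ be the norming functional of $v^{k_n+1}$. We claim that

$$f_n(v^{k_n+1-l})/\pi_n\to1\qquad\text{for every fixed }l\ge0.\tag{3.7}$$

This holds for $l=0$. Assume it for some $l$, and write $k=k_n-l$. Both $f_n(q^k)$ and $f_n(B_kw^k)$ are at most $(1+1/n)\pi_n$. Since $\omega_k\ge a-r$, relations (3.1) and (3.6) force $f_n(q^k)/\pi_n\to1$.

By (3.2) with $k-1$ in place of $k$, we can write $q^k=(1-r)v^k+ry$ with $\|y\|\le\max\{P_{k-1},P_k\}$. Using (3.5) again, we get $f_n(v^k)/\pi_n\to1$. This proves (3.7).

*Step 2: the contribution of strong accretivity.* For each fixed $T\ge1$, (3.2) gives

$$x^{k_n+1}=(1-r)\sum_{l=0}^{T-1}r^lv^{k_n+1-l}+r^Tx^{k_n+1-T}.$$

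Thus $\liminf f_n(x^{k_n+1})/\pi_n\ge1-2r^T$. Since $T$ is arbitrary, (3.5) and (3.6) show that $f_n(z^{k_n})/\pi_n\to1$ and $\|z^{k_n}\|/\pi_n\to1$. Lemma 2.2 now yields

$$\liminf f_n(Az^{k_n}-A0)/\pi_n\ge\eta.\tag{3.8}$$

*Step 3: the contribution of $A0$.* We show that

$$\liminf f_n(A0)/\pi_n\ge0.\tag{3.9}$$

Otherwise, along a subsequence, $f_n(A0)\le-c\pi_n$ for some $c>0$. Along this subsequence $\pi_n\le\|A0\|/c$, and $f_n(A0)\le-4\xi$ with $\xi=c\varepsilon/4$. Take $\sigma$ from Lemma 2.1 for $h=A0$ and this $\xi$.

By Lemmas 2.3 and 2.4, the solutions of $y_t=-tA0+(1-t)By_t$ tend to $0$. Fix $t\in(0,1)$ such that $y=y_t$ satisfies $\|y\|\le\min\{\xi,\sigma\varepsilon/4\}$. With $\tau=t/(1-t)$, we have

$$By-y=\tau(y+A0).$$

Fix $l\ge0$ and let $k=k_n-l$. By (3.5) and (3.7),

$$f_n(v^{k+1}-y)\ge(1-\sigma/4-o(1))\pi_n,\qquad\|v^{k+1}-y\|\le(1+\sigma/4+o(1))\pi_n.$$

For large $n$, Lemma 2.1 therefore shows that the norming functional $\varphi$ of $v^{k+1}-y$ satisfies $\varphi(A0)\le-3\xi$. Since $B_ky\to By$, it follows that, for large $n$,

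$$\varphi(B_ky-y)\le-2\tau\xi+\|B_ky-By\|\le-\tau\xi.$$

Subtract $y$ from (3.1) and apply $\varphi$. Both $\|q^k-y\|$ and $\|B_kw^k-B_ky\|$ are at most $R_k(y)$. Also $\lambda_k\|g^k\|\to0$, because $\pi_n$ is bounded. Hence, for large $n$,

$$\|v^{k+1}-y\|\le R_k(y)-(1-b)\tau\xi+o(1)\le R_k(y)-\kappa,\qquad\kappa:=(1-b)\tau\xi/2.$$

The number $\kappa$ does not depend on $l$. Given $T$, apply (3.3) for $l=0,\dots,T-1$ and sufficiently large $n$. We obtain

$$T(1-r)\kappa\le R_{k_n+1-T}(y)\le2\|A0\|/c+\|y\|.$$

This is impossible for large $T$, so (3.9) holds.

*Step 4: conclusion.* By (3.8), (3.9) and $e^k\to0$, we have $f_n(g^{k_n})\ge\eta\pi_n/2$ for large $n$. Applying $f_n$ to (3.1) with $k=k_n$ gives

$$\|v^{k+1}\|\le P_k-\frac{\eta\lambda_kP_{k+1}}{2(1-r)}.$$

By (3.3), inequality (3.4) holds at $k_n$. This is a contradiction. $\square$

We can now prove the convergence theorem.

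**Theorem 3.3.** *Assume* (H1)–(H3), (C1)–(C4) *and $e^k\to0$. Then, for all starting points, the sequence* (1.4) *converges strongly to the unique solution $u_*$ of* (1.1).

*Proof.* Put $\Pi_k=\prod_{i=1}^{k-1}(1+\eta\lambda_i/2)$. By (C2), $\Pi_k$ increases to infinity. Fix $\varepsilon>0$ and take $\delta,\ell,k_0$ from Lemma 3.2. By (C1), we may enlarge $k_0$ so that $\Pi_{k+1}\le(1+\delta)\Pi_{k-\ell}$ for $k\ge k_0$.

Let $k\ge k_0$ and $P_{k+1}>\varepsilon$. We claim that

$$\Pi_{k+1}P_{k+1}\le\Pi_iP_i\qquad\text{for some }i\in[k-\ell,k].$$

If $P_i>(1+\delta)P_{k+1}$ for some $i$ in this range, that index works. Otherwise, Lemma 3.2 shows that $i=k$ works.

In either case $P_i>\varepsilon$, so we can repeat the argument until we reach an index at most $k_0$. Consequently,

$$P_k\le\max\Big\{\varepsilon,\ \Pi_k^{-1}\max_{i\le k_0}\Pi_iP_i\Big\}\qquad(k\ge1).$$

Thus $\limsup_kP_k\le\varepsilon$. Since $\varepsilon$ is arbitrary and $\|x^k-u_*\|\le P_k$, the theorem follows. $\square$

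**Corollary 3.4.** *Assume* (H1)–(H3) *and* (C1)–(C3). *For any sequence $\theta_k\in[0,\theta_*(a)]$ and any $x^0,x^1\in X$, the iteration*

$$w^k=x^k+\theta_k(x^k-x^{k-1}),\qquad x^{k+1}=(I-\lambda_kA)\big(\alpha_kw^k+(1-\alpha_k)B_kw^k\big)$$

*converges strongly to $u_*$. The same is true with $B_kx^k$ in place of $B_kw^k$.*

*Proof.* An elementary calculation gives

$$\max_{0<r<a}\frac{r(a-r)}{a(1-r)}=\theta_*(a),\tag{3.10}$$

with the maximum attained at $r=1-\sqrt{1-a}$. This $r$ satisfies (C4). $\square$

We turn to the necessity of (C4). The key fact is that an averaging rule with suitable negative weights can strictly increase all distances along a cycle.

**Lemma 3.5.** *Let $(h_l)_{l\ge1}$ be real numbers with $\sum_lh_l=1$ and $\sum_ll|h_l|<\infty$. Suppose that there is $\kappa>0$ such that, for every integer $t\ge1$, some $t$ consecutive terms have sum at most $-\kappa$. Then there are integers $N\ge2$, $D\ge1$ and an $N$-periodic sequence $(y^n)_{n\in\mathbb Z}$ in $\mathbb R^D$ such that the points $\bar w^n=\sum_lh_ly^{n-l}$ satisfy*

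$$\|y^n-y^{n'}\|_\infty<\|\bar w^n-\bar w^{n'}\|_\infty\qquad\text{whenever }n\not\equiv n'\pmod N.\tag{3.11}$$

*Proof.* Choose an integer $M\ge2$ with $\sum_{l>M}(2l+1)|h_l|<\kappa/2$. Then choose an even $N\ge16M$ with $\varepsilon:=2M^2/N\le\min\{1,\kappa/2\}$. Let $\varrho$ be the even, $N$-periodic function given by

$$\varrho(u)=\int_0^u\min\{1,\,2-4\tau/N\}\,d\tau\qquad(0\le u\le N/2).$$

It is increasing and concave on $[0,N/2]$, so $\varrho(n-n')$ is a metric on $\mathbb Z/N\mathbb Z$. Moreover, $\varrho(u)\le|u|$, with equality for $|u|\le N/4$, and $\varrho'$ is $(4/N)$-Lipschitz on $(0,N)$.

Fix an integer $t\in[1,N/2]$. We construct a function $Y_t$ on $\mathbb Z/N\mathbb Z$, $1$-Lipschitz for this metric, such that

$$\sum_lh_l\big(Y_t(t-l)-Y_t(-l)\big)>\varrho(t).\tag{3.12}$$

Choose $n_t\ge1$ such that the indicator $\chi_l$ of $n_t\le l<n_t+t$ satisfies $\sum_lh_l\chi_l\le-\kappa$.

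*Case $t\le3M$.* For $-M\le i\le t$, set $Y_t(i)=i+1$ if $i\le-n_t$, and $Y_t(i)=i$ otherwise. The increments are $0$ or $1$ and the interval has length at most $N/4$, so this function is $1$-Lipschitz.

*Case $t>3M$.* Put $\sigma=\varrho'(t)\in[0,1]$ and set

$$Y_t(-l)=-\sigma l+\chi_l,\qquad Y_t(t-l)=\varrho(t)-\sigma l-\varepsilon\qquad(0\le l\le M).$$

Here $\chi_l$ is nondecreasing for $0\le l\le M$. Hence the increments within each of the two intervals are $\sigma$ or $\sigma-1$. For $0\le i,l\le M$, the bound $\varrho(t)\ge3M$ and Taylor's formula give

$$0\le Y_t(t-l)-Y_t(-i)\le\varrho(t)+\sigma(i-l)-\varepsilon\le\varrho(t+i-l).$$

So this function is $1$-Lipschitz as well.

In both cases, extend $Y_t$ by Lemma 2.5(i), and put $c_l=Y_t(t-l)-Y_t(-l)-\varrho(t)$. Then $c_0\in\{0,-\varepsilon\}$ and $c_l=c_0-\chi_l$ for $l\le M$. The Lipschitz property gives $|c_l-c_0|\le2l$ for all $l$. Therefore

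$$\sum_lh_lc_l\ge c_0-\sum_lh_l\chi_l-\sum_{l>M}(2l+1)|h_l|>-\varepsilon+\kappa-\kappa/2\ge0,$$

which is (3.12).

Finally, let the coordinates of $y^n$ be $Y_t(n-i)$, where $1\le t\le N/2$ and $i\in\mathbb Z/N\mathbb Z$. Then $\|y^n-y^{n'}\|_\infty\le\varrho(n-n')$. If $n\not\equiv n'$, we may assume that $n\equiv n'+t$ with $1\le t\le N/2$. By (3.12), the coordinate of $\bar w^n-\bar w^{n'}$ indexed by $(t,n')$ exceeds $\varrho(t)$. $\square$

For constant coefficients $\alpha\in(0,1)$ and $\theta_1,\dots,\theta_m\ge0$, define the polynomials

$$\Theta(\zeta)=1+(1-\zeta)\sum_{i=1}^m\theta_i\zeta^{i-1},\qquad\Delta(\zeta)=1-\alpha\zeta\,\Theta(\zeta).$$

**Theorem 3.6.** *Consider the inertial or the heavy-ball form of* (1.4), *with $\alpha_k\equiv\alpha\in(0,1)$, $\theta_{k,i}\equiv\theta_i\ge0$, $e^k\equiv0$ and $A=I$. Suppose that* (C4) *fails with $a=\alpha$. Then there are a space $X=\ell_p^D$, with $2\le p<\infty$ and $D<\infty$, and a number $\bar\lambda\in(0,1)$ with the following property.*

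*For every sequence $\lambda_k\in(0,\bar\lambda]$ tending to zero, there are strict contractions $B_k$ satisfying* (H3) *and* (1.3), *and starting points, for which $\{x^k\}$ does not converge. If $\Delta$ has no zero in the closed unit disc, all the $B_k$ can be taken equal to one strict contraction.*

*Proof.* Put $\beta=1-\alpha$. Let $E=\Theta$ in the inertial form and $E=1$ in the heavy-ball form. If $S$ is the shift $(Sx)^k=x^{k-1}$, the algorithm reads

$$s=\Theta(S)x,\qquad w=E(S)x,\qquad(\Delta(S)x)^{k+1}=\beta B_kw^k-\lambda_kz^k.\tag{3.13}$$

Note that $\Delta(0)=1$, $\Delta(1)=\beta$, and $\Delta$ has no zero in common with $\zeta E(\zeta)$.

*Case 1: $\Delta(\zeta_0)=0$ for some $|\zeta_0|\le1$.* Identify $\ell_2^2$ with $\mathbb C$, and let $B_k$ be multiplication by

$$\frac{\lambda_k}{\beta(1-\lambda_k)\,\zeta_0E(\zeta_0)}.$$

For small $\bar\lambda$ these are strict contractions fixing $0$, and they tend to $0$ uniformly on bounded sets. For $x^k=\zeta_0^{-k}$ we have

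$$\alpha s^k=x^{k+1},\qquad\beta B_kw^k=\frac{\lambda_k}{1-\lambda_k}\,x^{k+1}.$$

So this sequence satisfies (1.4). It does not converge, because $|\zeta_0|\le1$ and $\zeta_0\ne1$.

*Case 2: $\Delta$ has no zero in the closed unit disc.* For $0<r<1$,

$$r\Delta(1/r)=r-\alpha+\alpha(1-r)\sum_i\theta_ir^{-i}.$$

In both forms, the first inequality of (C4) implies the second. The failure of (C4) therefore makes this expression positive for $r<\alpha$. It is also positive for $r\ge\alpha$, since the $\theta_i$ cannot all vanish. Thus $\Delta$ has no positive zero.

Expand

$$H(\zeta)=\frac{\beta\zeta E(\zeta)}{\Delta(\zeta)}=\sum_{l\ge1}h_l\zeta^l.$$

The coefficients decay geometrically, and $\sum_lh_l=H(1)=1$. Consider the rational functions

$$\frac{1-H(\zeta)}{1-\zeta}\qquad\text{and}\qquad(1+\zeta+\dots+\zeta^{t-1})H(\zeta)\quad(t\ge1).$$

The poles of each are exactly the zeros of $\Delta$. By Lemma 2.5(ii), each has infinitely many negative Taylor coefficients.

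The first function shows that some tail $\sum_{l>n}h_l$ is negative. For all large $t$, the first $t$ terms of this tail have sum at most half its value. For each of the finitely many remaining $t$, the second function provides $t$ consecutive terms with negative sum. Hence Lemma 3.5 applies.

Take $y^n$ and $\bar w^n$ from that lemma. By (3.11), there are $\delta>0$ and $c\in(0,1)$ such that

$$\|y^n-y^{n'}\|_\infty<c\big(\|\bar w^n-\bar w^{n'}\|_\infty-2\delta\big)\qquad(n\not\equiv n').$$

Define $Bx=y^n$ when $\|x-\bar w^n\|_\infty\le\delta$. This mapping is $c$-Lipschitz for the maximum norm. Extend it to $\mathbb R^D$ coordinatewise by Lemma 2.5(i), and choose $p\in[2,\infty)$ with $cD^{1/p}<1$. Then

$$\|Bx-Bx'\|_p\le cD^{1/p}\|x-x'\|_p,$$

so $B$ is a strict contraction of $\ell_p^D$. Set $B_k=B$ for all $k$.

Write $1/\Delta(\zeta)=\sum_{l\ge0}\mu_l\zeta^l$, where $\mu:=\sum_l|\mu_l|<\infty$. The periodic sequence $\bar x^n=\beta\sum_l\mu_ly^{n-1-l}$ satisfies

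$$(\Delta(S)\bar x)^{n+1}=\beta y^n,\qquad E(S)\bar x=\bar w.$$

It is not constant, because $\bar w$ is not. Choose $\delta'>0$ smaller than a third of its diameter in the maximum norm, and such that $(1+2\sum_i\theta_i)\delta'\le\delta$. Put $G=\max_n\|\bar x^n\|_\infty+\delta$, and take $\bar\lambda\in(0,1)$ with $\bar\lambda\mu G\le\delta'$.

Start the algorithm at $x^i=\bar x^i$ for $1-m\le i\le1$. Suppose that $\|x^i-\bar x^i\|_\infty\le\delta'$ for all $i\le k$. For $1\le i\le k$ we then have $\|w^i-\bar w^i\|_\infty\le\delta$, so $Bw^i=y^i$ and $\|z^i\|_\infty\le G$. Subtracting the recursion for $\bar x$ from (3.13) gives

$$x^{k+1}-\bar x^{k+1}=-\sum_{i=1}^k\mu_{k-i}\lambda_iz^i,$$

whose maximum norm is at most $\bar\lambda\mu G\le\delta'$. By induction, $x^k$ stays within $\delta'$ of $\bar x^k$ for all $k$. By the choice of $\delta'$, it cannot converge. $\square$

**Corollary 3.7.** *Fix constant coefficients $\alpha\in(0,1)$ and $\theta_1,\dots,\theta_m\ge0$, and consider the inertial or the heavy-ball form of* (1.4) *with $e^k\equiv0$. The following are equivalent.*

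(i) *The algorithm converges strongly in every uniformly smooth Banach space, for all starting points and all data satisfying* (H2), (H3), (C1) *and* (C2).

(ii) *There is $r\in(0,\alpha)$ with $\alpha(1-r)\sum_i\theta_ir^{-i}\le\alpha-r$.*

*For $m=1$, these conditions mean that $\theta_1\le\theta_*(\alpha)$. If $m=1$ and $\theta_*(\alpha)<\theta_1\le1$, divergence already occurs for a single strict contraction of a finite-dimensional $\ell_p$ space with $2\le p<\infty$.*

*Proof.* The equivalences follow from Theorems 3.3 and 3.6 and from (3.10). If $\theta_*(\alpha)<\theta_1\le1$, then $\alpha(1+\theta_1)^2<4\theta_1$. Hence $\Delta(\zeta)=1-\alpha(1+\theta_1)\zeta+\alpha\theta_1\zeta^2$ has two conjugate zeros of modulus $(\alpha\theta_1)^{-1/2}>1$, and the last assertion of Theorem 3.6 applies. $\square$

**Remark 3.8.** Inertial terms of size $o(\lambda_k)$ can be absorbed into $e^k$, whatever their coefficients are. Thus Theorem 3.3 also covers the customary rule $\theta_k\|x^k-x^{k-1}\|=o(\lambda_k)$. With $Ax=x-u$, the theorem gives an inertial Halpern–Mann method that converges to $Qu$.

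**Remark 3.9.** Corollary 3.7 concerns the whole class of uniformly smooth spaces, and the exponent $p$ in the counterexample depends on the coefficients. A particular space may allow more inertia, as the Hilbert space results cited in Section 1 indicate. We do not determine the exact bound for a fixed $\ell_p$.
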